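# Maxima, Sums and the Square Root of Depth: What a Problem's Structure Can and Cannot Buy

Claude

*Autonomous unpublished manuscript*

*We study the minimization, over a Euclidean ball, of a Lipschitz convex function assembled from affine functions by maxima and positive linear combinations. The assembly scheme is known, and the affine data are accessed by matrix-vector products. We show that, up to logarithmic factors, the best accuracy attainable in $t$ products is the Lipschitz constant times $\min[\sqrt H/t,\,1/\sqrt t]$, where $H$ is the depth of the scheme. In particular, there are explicit schemes of quasi-polynomial size on which no method, even a randomized one, improves on subgradient descent by more than a constant factor. These schemes are built from the sum-check protocol of interactive proof theory.*

## 1 Introduction

Subgradient descent minimizes an $L$-Lipschitz convex function over the unit ball to accuracy $O(L/\sqrt t)$ in $t$ steps. Juditsky and Nemirovski (2011) explain how structure improves on this. One represents the objective as a maximum of a bilinear function and applies the mirror prox algorithm, whose accuracy is $\mathcal L/t$. They also give a calculus of such representations, covering affine substitutions, positive multiples, sums and maxima.

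The two estimates are expressed in different units. The constant $L$ belongs to the function, whereas $\mathcal L$ depends on the representation, and the calculus does not keep track of $\mathcal L/L$. We therefore ask: *can every function produced by this calculus be minimized at the rate $L/t$, up to logarithms of the size of its description?*

The answer depends on whether intermediate results are reused. If each is used once, it is yes. If they may be shared, as in dynamic programming, the price is the square root of the depth, and this price can consume the entire gain over the black-box rate. To our knowledge, the earlier lower bounds for bilinear problems on the Euclidean ball, with access to both $A$ and $A^T$, do not go beyond the order $1/t$.

Section 2 states the result. Section 3 presents an algorithm, and Section 4 shows that it is nearly optimal. Section 5 discusses earlier work and what remains open.

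Throughout, $\|\cdot\|$ is the Euclidean norm, and $c$, $C$, $O(1)$ denote positive absolute constants.

## 2 Situation and Main Result

### 2.1 Schemes

A *scheme* on $\mathbb R^m$ is a finite directed acyclic graph whose nodes $s$ carry functions $h_s(z)$ of three kinds:

- a *source* carries $z_i$, $-z_i$ or $0$;
- a *max node* carries the maximum of its two arguments;
- a *sum node* carries a combination $\sum_{s'}w_{ss'}h_{s'}$ of its arguments, with $w_{ss'}>0$.

All nodes feed one output node $o$, and we write $h=h_o$. The *size* $S$ is the number of nodes and arcs. The *depth* $H$ is the largest number of max nodes on a directed path.

We also need the *branching number* $K=K_o$. Here $K_s=1$ at a source, the numbers $K_{s'}$ of the arguments are added at a max node, and the largest of them is taken at a sum node. Always $K\le 2^H$. If no node is used twice, then also $K\le S$.

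The function $h$ is the support function of a polytope $\mathcal Y$. This polytope is a linear image of a set of flows described by $O(S)$ linear constraints: the output has unit flow, a max node splits its flow between its arguments, and a sum node passes $w_{ss'}$ times its flow to $s'$.

### 2.2 The Problem

We consider

$$\mathrm{Opt}=\min_{x\in\mathbb R^n,\ \|x\|\le1}\Big[f(x):=h(Ax-b)=\max_{y\in\mathcal Y}\langle y,Ax-b\rangle\Big].\tag{1}$$

Every function obtained from affine functions by the calculus above has this form. The Lipschitz constant of $f$ on $\mathbb R^n$ is

$$L=\max_{y\in\mathcal Y}\|A^Ty\|=\max_{\|v\|\le1}h(Av).$$

A *$t$-call method* knows the scheme, $n$ and $b$. It makes at most $t$ adaptive calls $(x,y)\mapsto(Ax,A^Ty)$, with arbitrary vectors $x,y$, and returns a point $\widehat x$ of the unit ball. It may be randomized, and its other computations are unrestricted. We set

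$$\mathrm{Risk}(t,S,H)=\sup_{h,\,n}\ \inf_{\text{methods}}\ \sup_{A,b:\ L\le1}\mathbf E\{f(\widehat x)-\mathrm{Opt}\},$$

where $h$ runs over the schemes of size at most $S$ and depth at most $H$.

**Proposition 1.** *For $t\ge C$, $H\ge C\ln^2t$ and $\ln S\ge C\ln^2t$,*

$$c\min\Big[\frac{\sqrt H}{t\ln t},\frac1{\sqrt t}\Big]\le \mathrm{Risk}(t,S,H)\le C\min\Big[\frac{\sqrt H\,\ln^{5/2}(St)}{t},\frac1{\sqrt t}\Big].\tag{2}$$

*The upper bound holds for all $t\ge2$ and $H\ge1$.*

A subgradient of $f$ costs two calls, which gives the upper bound $C/\sqrt t$. The remaining claims follow from Propositions 4 and 5.

## 3 The Upper Bound

In this section $L\le1$.

### 3.1 Preliminaries

For a node $s$, define the seminorm

$$\nu_s(v)=h_s(Av)+h_s(-Av).$$

We have $\nu_o(v)\le2\|v\|$. At a max node, $\nu_s\ge\nu_{s'}$ for both arguments $s'$. At a sum node, $\nu_s=\sum w_{ss'}\nu_{s'}$.

**Lemma 2.** *The scheme can be converted, without knowledge of $A$, into a finite tree with the same output and the same branching number, with the following properties. The leaves carry linear forms of $z$, every sum node is a convex combination, and $\nu_s(v)\le2S\|v\|$ at every node.*

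*Proof.* Let $u$ select one argument at each max node. Let $d^u(s)$ be the sum, over the paths from $o$ to $s$ compatible with $u$, of the products of the coefficients $w$ along the path. Put $R_s=\max_ud^u(s)>0$. The relations above give $R_s\nu_s\le\nu_o$.

Define $\Theta_s=1/R_s$ at sources, $\Theta_s=1/R_s+\max_{s'}\Theta_{s'}$ at max nodes, and $\Theta_s=1/R_s+\sum w_{ss'}\Theta_{s'}$ at sum nodes. If $u$ attains these maxima, then $\Theta_o=\sum_sd^u(s)/R_s\le S$.

Multiply each $h_s$ by $\Theta_o/\Theta_s$. The output is unchanged, and the new seminorm is at most $SR_s\nu_s(v)\le2S\|v\|$. The coefficients of a sum node now add up to less than 1, and the arguments of a max node enter with factors less than 1. Complete all of these to convex combinations with zero sources, and unfold the graph into a tree. None of this changes $K$. $\square$

From now on we work with this tree. Let $\varphi(z)=(\varphi_\ell(z))_\ell$ be the vector of linear forms at the leaves.

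A *policy* assigns to each max node a probability distribution on its two children. Together with the coefficients of the sum nodes, it defines a random path from the root. The path ends at the leaf $\ell$ with probability $p_\ell u_\ell$, where $p_\ell>0$ is the product of the coefficients and $u_\ell$ is the product of the policy's probabilities.

The vectors $u=(u_\ell)$ form a polytope $\mathcal U$, obtained by taking direct products at sum nodes and convex hulls at max nodes. Writing $\mathbf E_ug=\sum_\ell p_\ell u_\ell g_\ell$, we have $h(z)=\max_{u\in\mathcal U}\mathbf E_u\varphi(z)$. The policy that chooses children in proportion to their branching numbers gives a point $u^0\in\mathcal U$ with $u^0_\ell\ge1/K$ for all $\ell$.

Next we replace $\varphi(Av)$ by an equivalent nonnegative vector. The quantities $\underline h_s(v)=-h_s(-Av)$ are averaged at sum nodes and minimized at max nodes. Put

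$$g_\ell(v)=\sum_{s}\big[\underline h_{s^+}(v)-\underline h_s(v)\big],$$

where $s$ runs over the max nodes on the path to $\ell$, and $s^+$ is the next node on this path. The term associated with $s$ lies in $[0,\nu_s(v)]$, and $g(v)$ can be computed from $Av$. Telescoping along the random path gives

$$\mathbf E_u\varphi(Av)=\underline h_o(v)+\mathbf E_ug(v)\qquad\forall u\in\mathcal U.\tag{3}$$

The same identity holds in every subtree. Hence, given that the path has reached $s$, the terms still to come have expected sum at most $\nu_s(v)$.

**Lemma 3.** *For all $u\in\mathcal U$ and $v_1,\dots,v_T\in\mathbb R^n$,*

$$\mathbf E_u\Big(\sum_ig(v_i)^2\Big)^{1/2}\le\Gamma\rho,\qquad \rho^2=\sum_i\|v_i\|^2,\quad \Gamma=O(1)\ln^{5/2}(2ST).$$

*Proof.* $1^0$. Let $B(v)$ be the maximum of $\nu_s(v)$ along the random path. It is a random seminorm bounded by $2S\|v\|$. Along the path, $\nu_s(v)$ is a nonnegative supermartingale, so $\mathrm{Prob}\{B(v)>\lambda\}\le2\|v\|/\lambda$. Therefore

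$$\mathbf E_uB(v)\le2(1+\ln S)\|v\|.\tag{4}$$

$2^0$. Let $\gamma_1,\dots,\gamma_T$ be independent symmetric random variables with $\gamma_i^2=\min[1/U_i,2T]$, where $U_i$ is uniform on $(0,1)$. Then $\mathbf E\gamma_i^2=1+\ln 2T$.

Fix the path, and set $b_i=B(v_i)$ and $\bar b^2=\sum b_i^2$. Assume $\bar b>0$. If $b_i^2\ge\bar b^2/(2T)$, then $|\gamma_i|b_i\ge\bar b$ with probability $b_i^2/\bar b^2$. These probabilities add up to at least $1/2$. Thus $\max_i|\gamma_i|b_i\ge\bar b$ with probability at least $1-e^{-1/2}>1/3$.

By Jensen's inequality, the average of $B(\sum\gamma_iv_i)$ over the signs of the $\gamma_i$ is at least $\max_i|\gamma_i|b_i$. Hence $\bar b\le3\mathbf E_\gamma B(\sum\gamma_iv_i)$, and (4) yields

$$\mathbf E_u\Big(\sum_iB(v_i)^2\Big)^{1/2}\le6(1+\ln S)\sqrt{1+\ln2T}\,\rho.\tag{5}$$

$3^0$. Fix $v\ne0$ and $\lambda>0$. Let $E_k$ be the event that the accumulated terms of $g(v)$ reach $3k\lambda$, with $\nu_s(v)\le\lambda$ at all nodes up to and including the first one where this happens. At that node the accumulated sum is at most $(3k+1)\lambda$, and the expected remainder is at most $\lambda$. Markov's inequality gives $\mathrm{Prob}(E_{k+1})\le\frac12\mathrm{Prob}(E_k)$. Consequently,

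$$\mathbf E_u\big\{[g(v)-3k\lambda]_+\,\mathbf 1_{B(v)\le\lambda}\big\}\le6\lambda2^{-k}.$$

Apply this to the levels $\lambda=2^{j+1}\|v\|$, $0\le j\le\lceil\log_2S\rceil$. Their sum is at most $8S\|v\|$, and the smallest level that is at least $B(v)$ does not exceed $2B(v)+2\|v\|$. We obtain

$$g(v)\le6k\,(B(v)+\|v\|)+e(v),\qquad e(v)\ge0,\quad \mathbf E_ue(v)\le48S2^{-k}\|v\|.$$

It remains to take $k=\lceil\log_2(2ST)\rceil$ and to use the triangle inequality and (5). $\square$

### 3.2 The Algorithm

Given the number of steps $T$, set

$$\kappa=1+\ln K,\qquad\Lambda=2\sqrt{2\kappa}\,\Gamma,\qquad\psi(a)=a\ln(Ka)-a+1/K\ge0.$$

The algorithm maintains two vectors $Q_i,\mu_i$ indexed by the leaves. It regularizes by the weighted entropy $\Psi_i(u)=\sum_\ell p_\ell\mu_{i,\ell}\psi(u_\ell)$. Operations on leaf vectors are coordinatewise.

1. *Initialization.* Set $x_0=0$, $r_0=\varphi(-b)$, $Q_0=0$ and $\mu_0\equiv1/\kappa$.

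2. *Step $i=1,\dots,T$.* Find
$$u_i=\operatorname{argmax}_{u\in\mathcal U}\{\mathbf E_u(Q_{i-1}+r_{i-1})-\Psi_{i-1}(u)\},$$
and define $y_i\in\mathcal Y$ by $\langle y_i,z\rangle=\mathbf E_{u_i}\varphi(z)$. Let $x_i$ be the projection of $x_{i-1}-\Lambda^{-1}A^Ty_i$ onto the unit ball. Compute $Ax_i$ and set
$$r_i=\varphi(Ax_i-b),\quad g_i=g(x_i-x_{i-1}),\quad\widetilde g_i=\mu_{i-1}\ln(1+g_i/\mu_{i-1}),$$
$$Q_i=Q_{i-1}+r_{i-1}+\widetilde g_i,\qquad\mu_i=\mu_{i-1}+(g_i-\widetilde g_i)/\kappa.$$

3. *Termination.* Output $\widehat x=T^{-1}\sum_{i=1}^Tx_i$.

**Proposition 4.** *The algorithm makes $2T$ calls and ensures that*

$$f(\widehat x)-\mathrm{Opt}\le\frac{2+\Lambda}T\le O(1)\frac{\sqrt{1+\ln K}\,\ln^{5/2}(2ST)}T.\tag{6}$$

*Proof.* $1^0$. Let $\Phi_i=\max_{u\in\mathcal U}\{\mathbf E_uQ_i-\Psi_i(u)\}$, so that $\Phi_0\le0$. Since $u^0>0$ and $\psi'(0+)=-\infty$, we have $u_i>0$. With $V(a,a')=a\ln(a/a')-a+a'$, the optimality of $u_i$ implies that for all $u\in\mathcal U$,

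$$\mathbf E_u(Q_{i-1}+r_{i-1})-\Psi_{i-1}(u)\le\Phi_{i-1}+\mathbf E_{u_i}r_{i-1}-\sum_\ell p_\ell\mu_{i-1,\ell}V(u_\ell,u_{i,\ell}).$$

Add $\mathbf E_u\widetilde g_i$ to both sides. In each coordinate, $a\widetilde g-\mu V(a,a')\le\mu a'(e^{\widetilde g/\mu}-1)=a'g$. Moreover $\Psi_i\ge\Psi_{i-1}$. Hence

$$\Phi_i\le\Phi_{i-1}+\mathbf E_{u_i}(r_{i-1}+g_i).$$

By (3), the difference $\mathbf E_ur_i-\mathbf E_u(r_{i-1}+g_i)$ does not depend on $u$. Summing over $i$ and using $\psi(u_\ell)\le u_\ell\ln K+u_\ell^0$, we get

$$\sum_i[\mathbf E_ur_i-\mathbf E_{u_i}r_i]\le\Psi_T(u)+\kappa\mathbf E_u(\mu_T-\mu_0)\le2\kappa\max_{u'\in\mathcal U}\mathbf E_{u'}\mu_T.$$

$2^0$. Since $g_i\ge0$, we have $0\le g_i-\widetilde g_i\le\min[g_i,\,g_i^2/(2\mu_{i-1})]$. It follows that $\mu_i^2-\mu_{i-1}^2\le2g_i^2/\kappa$, and so

$$\mu_T\le\kappa^{-1}+\Big(2\kappa^{-1}\sum_i g_i^2\Big)^{1/2}.$$

Put $\rho^2=\sum\|x_i-x_{i-1}\|^2$. Maximizing over $u$ in $1^0$ and applying Lemma 3 gives

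$$Tf(\widehat x)\le\sum_i\langle y_i,Ax_i-b\rangle+2+\Lambda\rho.$$

$3^0$. Let $x_*$ solve (1). The projection step satisfies

$$\langle A^Ty_i,x_i-x_*\rangle\le\tfrac\Lambda2\big[\|x_{i-1}-x_*\|^2-\|x_i-x_*\|^2-\|x_i-x_{i-1}\|^2\big].$$

Thus $\sum_i\langle y_i,Ax_i-b\rangle\le T\,\mathrm{Opt}+\frac\Lambda2(1-\rho^2)$. Since $\rho+\frac12(1-\rho^2)\le1$, (6) follows. $\square$

### 3.3 Illustration

If no node is reused, then $K\le S$, and (6) is a nearly dimension-independent $L/t$ estimate at any depth. A sum of hinge losses, for example, has $K=2$ however many terms it contains.

The optimal value of a Markov decision problem with two actions, horizon $H$, known transitions and rewards affine in $x$ has $K\le2^H$. Here (6) contains the factor $\sqrt H$. We now show that this factor is needed for decision problems of this kind.

## 4 The Lower Bound

**Proposition 5.** *For all integers $t\ge C$ and $1\le D\le t$, there are a scheme of depth at most $CD\ln^2t$ and a dimension $n$, with $S,m,n\le\exp(C\ln^2t)$, that have the following property. For every randomized $t$-call method there exist $A,b$ with $L\le1$ such that*

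$$\mathrm{Prob}\Big\{f(\widehat x)-\mathrm{Opt}\ge\frac{\sqrt D}{64\,t}\Big\}\ge\frac12.$$

Choosing $D=\min[t,\lfloor H/(C\ln^2t)\rfloor]$ gives the lower bound in (2). Choosing $D=t$ gives the following.

**Corollary 6.** *No efficiency estimate $O(1)L(\ln S)^{a}\,t^{-1/2-\delta}$ with fixed $a$ and $\delta>0$ is valid for all schemes. If an estimate $C(S)L/t$ is valid for all schemes, then $C(S)\ge\exp(c\sqrt{\ln S})$ for all large $S$.*

The idea of the proof is as follows. Let $\theta_i$ be the coordinates of $x$ in a hidden orthonormal system, which a method can uncover only one vector per call. The objective will be the value of a game against chance whose stage $i$ pays $\theta_{i-1}-\theta_i$.

A player free to choose the signs of $D$ such payments would produce a Lipschitz constant of order $\sqrt D$. We arrange instead that a single deviation cancels all later payments. The payments then telescope, and the Lipschitz constant is $O(1)$. Recording the whole history of the play would achieve this at exponential size. The sum-check protocol achieves it with a short record.

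### 4.1 The Scheme

Let $J=\lceil(t+1)/D\rceil$ and $T=JD$, so that $t<T\le2t$. Take a prime $q\in[T^2,2T^2]$ and put

$$\mathbb F=\mathbb Z/q\mathbb Z,\quad N=T^{24},\quad k=\lceil26\log_2T\rceil,\quad r=k+20,\quad n=Nq^k.$$

For a table $W:\{0,1\}^k\to\mathbb F$, let $\widehat W$ be its multilinear extension to $\mathbb F^k$. Reserve in $\{0,1\}^k$ a block of $r+N$ cells for each of $D$ stages, the blocks being disjoint.

The *secret* of stage $i$ is a pair $\lambda_i\in\mathbb F^r$, $\omega_i\in\{\pm1\}^N$. The table $W_i$ holds the secrets of stages $1,\dots,i$ in their blocks and is zero elsewhere. In particular, $W_0=0$.

Each stage starts from a pair $(\xi,c)\in\mathbb F^k\times\mathbb F$. At the first stage, $\xi$ is uniformly distributed and $c=0$. The pair is called *true at stage $i$* if $c=\widehat W_{i-1}(\xi)$. All moves of chance are independent and uniform. Stage $i$ runs as follows.

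1. The player chooses $\lambda\in\mathbb F^r$. Chance chooses $j\le N$. The player chooses $a\in\{\pm1\}$ and is paid $a\,z_{i,\xi,c,\lambda,j}$.

2. Consider the *assertions*
$$c=\widehat W_{i-1}(\xi),\qquad\lambda=\lambda_i,\qquad a=\omega_{i,j}.$$
They are $r+2$ linear equations in the entries of $W_i$, with coefficients and right-hand sides determined by $(i,\xi,c,\lambda,j,a)$. Chance chooses a linear combination of them, which we write as $\sum_eF(e)W_i(e)=c_0$.

3. For $\tau=1,\dots,k$, the player chooses a univariate polynomial $P_\tau$ of degree at most 2 with $P_\tau(0)+P_\tau(1)=c_{\tau-1}$. Chance then chooses $\xi'_\tau\in\mathbb F$, and $c_\tau=P_\tau(\xi'_\tau)$.

4. The player chooses $c'$ with $\widehat F(\xi')c'=c_k$, and the next stage starts from $(\xi',c')$. If no such $c'$ exists, the game ends.

These rules do not depend on the values of the secrets.

A position is described by the stage number, the starting pair of the stage and the moves made within the stage. There are $q^{O(k)}$ positions. Backward recursion therefore expresses the optimal expected payment as a scheme in $z$ of size $\exp(O(\ln^2T))$. When each choice of the player is realized by a balanced tree of max nodes, every stage adds $O(k\ln q)=O(\ln^2T)$ to the depth.

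Take $J$ copies of this game, with separate inputs and separate tables, and number their stages consecutively from 1 to $T$. Our function $h$ is $J^{-1/2}$ times the sum of their values.

**Lemma 7.** *Fix the secrets and a position at the end of item 1.*

*(i) If all assertions hold, the player can make the next pair true with probability 1.*

*(ii) If some assertion fails, the next pair is true with probability at most $(2k+1)/q$, whatever the player does.*

*Proof.* Define

$$P_\tau^*(X)=\sum_{e\in\{0,1\}^{k-\tau}}(\widehat F\,\widehat W_i)(\xi'_1,\dots,\xi'_{\tau-1},X,e),$$

and let $c^*_0=\sum_eF(e)W_i(e)$ and $c_\tau^*=P_\tau^*(\xi'_\tau)$. Then $\deg P^*_\tau\le2$ and $P^*_\tau(0)+P^*_\tau(1)=c^*_{\tau-1}$. For (i), the player uses the polynomials $P^*_\tau$ and $c'=\widehat W_i(\xi')$.

In case (ii), $c_0\ne c_0^*$ except with probability $1/q$. If $c_{\tau-1}\ne c^*_{\tau-1}$, then $P_\tau\ne P^*_\tau$, and so $c_\tau\ne c^*_\tau$ except with probability $2/q$. Finally, $c_k\ne c_k^*$ forces $c'\ne\widehat W_i(\xi')$. $\square$

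### 4.2 The Data

Fix the secret of stage 1, and draw the other secrets independently and uniformly. Define $d_i\in\mathbb R^m$ as follows. Its entry $(i,\xi,c,\lambda,j)$ equals $\omega_{i,j}$ when $(\xi,c)$ is true at stage $i$ and $\lambda=\lambda_i$. All its other entries vanish. Thus $\|d_i\|^2=n$, and $d_i$ depends only on the first $i$ secrets.

Independently, draw a uniformly distributed orthonormal system $v_1,\dots,v_T$ in $\mathbb R^n$ and a standard Gaussian $m\times n$ matrix $G$. With $v_0=0$, $w_i=v_{i-1}-v_i$ and $\sigma=T^{-3}$, set

$$A_s=\sum_{i\le s}d_iw_i^T,\qquad A=A_T+\sigma G,\qquad b=-T^{-1/2}d_1.$$

Below, $o(1)$ refers to $T\to\infty$, uniformly in $D$ and in the method.

**Lemma 8.** *With probability $1-o(1)$, we have $L\le8$ and*

$$\|x\|\le1,\ \ \langle v_T,x\rangle\le\tfrac12T^{-1/2}\quad\Longrightarrow\quad f(x)-\mathrm{Opt}\ge\frac{\sqrt D}{4T}.\tag{7}$$

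*Proof.* $1^0$. Let $z=A_Tv$ and $\theta_i=\langle v_i,v\rangle$. Stage $i$ pays $\varepsilon_i(\theta_{i-1}-\theta_i)$ with $\varepsilon_i\in\{0,\pm1\}$. Here $\varepsilon_i=1$ exactly when all assertions of the stage hold, and $\varepsilon_i=0$ when the starting pair is false or the game has ended.

Consider one copy of the game, and let $\theta'$ consist of the $D+1$ numbers $\theta_i$ that it involves. By Lemma 7(ii), under any strategy the sequence of the $\varepsilon_i$ vanishes after its first entry different from 1, except with probability $D(2k+1)/q$. Outside the exceptional event the payments telescope, and their total is at most $4\|\theta'\|$. In all cases the total is at most $2\sqrt{D+1}\,\|\theta'\|$.

Since $q\ge T^2$, the value of the copy is at most $5\|\theta'\|$ for large $T$. Each $\theta_i$ occurs in at most two copies, so the Cauchy inequality gives

$$h(A_Tv)\le5\sqrt2\,\|v\|.\tag{8}$$

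$2^0$. We have $A_Tx_*=b$ at the unit vector $x_*=T^{-1/2}\sum_{i=1}^Tv_i$. On the other hand, by Lemma 7(i) the player can keep all assertions true. This strategy shows that

$$h(A_Tx-b)\ge J^{-1/2}\big(T^{-1/2}-\langle v_T,x\rangle\big)\qquad\forall x.\tag{9}$$

$3^0$. The entries of a vector $y\in\mathcal Y$ are $J^{-1/2}$ times the expected signed visits to the inputs under some strategy. Each stage sees a given $(\xi,j)$ with probability at most $1/n$. Hence $\|y\|_1\le T$ and $\|y\|_\infty\le1/n$, so that $\|y\|\le\sqrt{T/n}$.

Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) states that, for a standard Gaussian vector $g\in\mathbb R^m$,

$$\mathbf E\max_{y\in\mathcal Y}\|G^Ty\|\le O(1)\Big[\sqrt n\max_{y\in\mathcal Y}\|y\|+\mathbf E\max_{y\in\mathcal Y}\langle g,y\rangle\Big].$$

The right-hand side is at most $O(1)T\sqrt{\ln 2m}=O(T\ln T)$. Thus $\zeta:=\sigma\max_{y\in\mathcal Y}\|G^Ty\|\le1/(8T)$ with probability $1-o(1)$.

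On this event, (8) gives $L\le8$. Also $|f(x)-h(A_Tx-b)|\le\zeta$ on the unit ball, whence $\mathrm{Opt}\le\zeta$. Since $(JT)^{-1/2}=\sqrt D/T$, (9) implies (7). $\square$

### 4.3 What the Oracle Reveals

**Lemma 9.** *The output of any method making at most $T-1$ calls to $A$ satisfies $\langle v_T,\widehat x\rangle\le\frac12T^{-1/2}$ with probability $1-o(1)$.*

*Proof.* By conditioning on its random seed, we may assume that the method is deterministic. We may also assume that it makes exactly $T-1$ calls.

$1^0$. *Passing to independent noise.* By linearity, we may take each query $x_i$ to be zero or a unit vector orthogonal to the preceding ones, and likewise each $y_i$. Treat a call as a right product followed by a left product.

Let $\Pi_x,\Pi_y$ be the projectors onto the orthogonal complements of the vectors queried so far. Given the secrets, the $v_i$ and the past answers, $\Pi_yG\Pi_x$ is standard Gaussian on these complements. This follows by induction from rotational invariance.

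In a new answer $Ax$, the part $(I-\Pi_y)Ax$ is already known. The rest is distributed as $\Pi_y(A_Tx+\sigma g)$ with a fresh standard Gaussian $g$. Left products are treated in the same way. The method can therefore be simulated with the oracle

$$(x,y)\mapsto(A_Tx+\sigma g,\ A_T^Ty+\sigma g'),\qquad\|x\|,\|y\|\le1,$$

whose noises are independent from call to call. It suffices to prove the lemma for this oracle.

Let $\mathbf P_s$ denote the experiment in which this oracle uses $A_s$ in place of $A_T$. Let $\mathcal T_i$ consist of $v_1,\dots,v_T$ and the answers to the first $i$ calls. Let $\eta_s$ be the total variation distance between the laws of $\mathcal T_{s-1}$ under $\mathbf P_s$ and under $\mathbf P_{s-1}$. Clearly $\eta_1=0$. We claim that

$$\eta_s\le\eta_{s-1}+7T^{-2},\qquad2\le s\le T.\tag{10}$$

$2^0$. *Informative calls are rare.* Put $\alpha^2=T^3/n$ and $\beta^2=T^{-12}/n$. Let $y[s]$ be the part of $y$ formed by the coordinates of stage $s$ with $\lambda=\lambda_s$. Say that the call $(x,y)$ is *informative* if $|\langle w_s,x\rangle|>\alpha$ or $\|y[s]\|>\beta$.

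Under $\mathbf P_{s-2}$, given $v_1,\dots,v_{s-2}$ and the answers, $w_s/\sqrt2$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Hence some $i\le s-1$ has $|\langle w_s,x_i\rangle|>\alpha$ with probability at most $4T/(n\alpha^2)=4T^{-2}$. This event is determined by $\mathcal T_{s-2}$, so its $\mathbf P_{s-1}$-probability is at most $\eta_{s-1}+4T^{-2}$.

Under $\mathbf P_{s-1}$ the queries are independent of $\lambda_s$. Hence some $i\le s-1$ has $\|y_i[s]\|>\beta$ with probability at most $T/(q^r\beta^2)$. This is at most $T^{-2}$, because $q^r\ge nT^{16}$. Altogether,

$$\mathbf P_{s-1}\{\text{one of the first }s-1\text{ calls is informative}\}\le\eta_{s-1}+5T^{-2}.\tag{11}$$

$3^0$. *The other calls do not detect stage $s$.* Condition on all $v_i$, on the first $s-1$ secrets and on $\lambda_s$. Consider three experiments of $s-1$ calls, each stopped just before the first informative call is answered:

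- (I) both products use $A_s$;
- (II) right products use $A_s$ and left products use $A_{s-1}$;
- (III) both products use $A_{s-1}$.

Given $\omega_s$, the means of a left answer in (I) and (II) differ in norm by

$$|\langle d_s,y\rangle|\,\|w_s\|\le\sqrt{2n}\,\beta=\sqrt2\,T^{-3}\sigma.$$

The two answers can thus be coupled to agree with probability at least $1-T^{-3}$. Hence (I) and (II) are within total variation distance $T^{-2}$.

To compare (II) and (III), let $Z_1,\dots,Z_T$ be given by $Z_i=\alpha d_s+\sigma g_i$ in (II) and by $Z_i=\sigma g_i$ in (III). In both experiments, the $i$th right answer can be generated as

$$A_{s-1}x_i+a_iZ_i+\sigma\sqrt{1-a_i^2}\;g_i'',\qquad a_i=\langle w_s,x_i\rangle/\alpha\in[-1,1],$$

where all $g_i,g''_i$ are independent standard Gaussian vectors. Nothing else in these experiments involves $\omega_s$. It therefore suffices to compare the two laws of $(Z_1,\dots,Z_T)$.

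Let $d_s'$ be built from an independent copy $\omega_s'$ of $\omega_s$. Then $\langle d_s,d'_s\rangle=q^k\langle\omega_s,\omega'_s\rangle$. The $\chi^2$-divergence of the first law from the second satisfies

$$1+\chi^2=\mathbf E\exp\Big\{\frac{T\alpha^2}{\sigma^2}\langle d_s,d_s'\rangle\Big\}=\cosh^N\!\Big(\frac{T^{10}}N\Big)\le\exp\Big\{\frac1{2T^4}\Big\}.$$

Hence (II) and (III) are also within distance $T^{-2}$.

We can now couple (I) and (III) so that they agree with probability at least $1-2T^{-2}$. When they agree and are not stopped, the unstopped experiments have the same $\mathcal T_{s-1}$. Together with (11), this proves (10).

$4^0$. By (10), $\eta_T\le7/T$. Under $\mathbf P_{T-1}$, given $v_1,\dots,v_{T-1}$, the output is independent of $v_T$, so that $\mathbf E\langle v_T,\widehat x\rangle^2\le2/n$. The event $\langle v_T,\widehat x\rangle>\frac12T^{-1/2}$ is determined by $\mathcal T_{T-1}$. Its $\mathbf P_T$-probability is therefore at most $8T/n+7/T=o(1)$. $\square$

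*Proof of Proposition 5.* Run the method on $(A/8,b/8)$, enforcing the budget of $t$ calls and the feasibility of the output on every input. By Lemmas 8 and 9, with probability $1-o(1)$ this instance has Lipschitz constant at most 1 and the error is at least $\sqrt D/(32T)\ge\sqrt D/(64t)$. For large $t$, some fixed instance makes the conditional probability of this event at least $1/2$. $\square$

## 5 Notes and Remarks

1. The $O(1/t)$ methods are due to Nesterov (2005) and Nemirovski (2004). Lower bounds of order $1/t$ for Euclidean bilinear problems go back to Nemirovsky (1992); see also Ouyang and Xu (2021). For a plain maximum of affine functions, the optimal rate is $t^{-3/2}$ up to logarithmic factors (Karmarkar et al., 2026; Kornowski and Shamir, 2024). Wu and Fang (2026) give a randomized lower bound for the saddle-point gap in that case. Proposition 5 shows that schemes with shared nodes can be as hard as black-box problems.

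2. Sets like $\mathcal U$ are familiar from sequential games (Hoda et al., 2010; Fan et al., 2024). In terms of $L$ alone, the general estimate known to us is $O(1)L\sqrt{\ln M}/t$, where $M$ is the number of vertices of $\mathcal Y$. It comes from entropy smoothing over the vertices. The quantity $\ln M$ can add up under summation and can be of order $S$, whereas $\ln K$ in (6) is unaffected by the number of summands.

3. The algorithm combines the optimistic updates of Rakhlin and Sridharan (2013) with the logarithmic update of Cesa-Bianchi et al. (2007). Its coordinatewise entropy weights are as in Chen et al. (2021), and they are tuned in the manner of de Rooij et al. (2014). Identity (3) is the martingale penalty of Brown et al. (2010). Item $2^0$ of Lemma 3 is a version of the randomization behind the theorem of Nikishin (1970), and item $3^0$ is a John–Nirenberg argument.

4. Lemma 7 is the sum-check argument of Lund et al. (1992). Passing one claim about a multilinear extension from stage to stage follows Goldwasser et al. (2008). For the link between space-bounded verifiers and games against chance, see Condon (1989). A telescoping martingale on a full binary tree is a standard example in Banach space theory (cf. Garling, 1990). The Gaussian conditioning in Lemma 9 follows Simchowitz et al. (2018). We know of no earlier use of sum-check to control a Lipschitz constant.

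5. Two questions remain open. First, our hard schemes have size $t^{O(\ln t)}$. This rules out nearly dimension-independent estimates, but we do not know whether polynomial size suffices. Second, Proposition 4 counts only matrix-vector products. Without reuse, each step solves an explicit convex program of size $O(S)$. With reuse, the tree of Lemma 2 may be exponentially large, and we do not claim an efficient implementation.
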